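\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,paralist,cite}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\def\mb{\mathbf}
\def\mc{\mathcal}
\def\wh{\widehat}
\def\wt{\widetilde}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\title{Constant-gain distributed inference over directed networks with independent sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimator in which every agent averages its neighbors' predictions with scalar weights, once per time-step, and then applies a constant local gain. Networks for this estimator are usually designed for distributed observability, which does not guarantee that stabilizing local gains exist. We prove the following.
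\begin{inparaenum}[(i)]
\item Let the eigenvalues of modulus at least $\gamma$ be simple, and let linked agents satisfy a rank condition on three row vectors, called independent sensing. Then, on an arbitrary \emph{directed} network, the spectral radius of the error can be made smaller than $\gamma$ if and only if every source component observes these eigenvalues. No augmented state and no bound on the instability are needed.
\item Let the social digraph have full structural rank, and let the agents monitor distinct nodes and use their neighbors' measurements. Then, for almost every system matrix, tracking at every rate is equivalent to a reachability condition on the two graphs. We also give graph conditions under which no measurement has to be exchanged.
\item A ten-agent example shows that the rank assumptions in (i) and (ii) cannot simply be dropped.
\end{inparaenum}
The weights and gains are designed jointly from the numerical system matrix, and the gains can be very large.
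\end{abstract}

\section{Introduction}
Opinions, prices and other social states evolve over a digraph of interactions, and an observer typically sees only a small part of it. Doostmohammadian and Khan~\cite{DK14} asked how a group of such observers, or agents, should be connected so that each can track the whole state. Their estimator is very simple. An agent stores one estimate, communicates once per time-step, forms a convex combination of the predictions it receives, and corrects the result with a local gain. Closely related filters appear in~\cite{CS10,KJ11}. With system matrix $A$, weight matrix $W$ and block-diagonal observation matrix $D_H$, the network is designed in~\cite{DK14,DK12} so that the pair $(W\otimes A,D_H)$ is observable.

Observability of this pair yields a stabilizing gain that is a full matrix, whereas the agents can only implement a block-diagonal one. Such a gain is sought by an iterative matrix-inequality method, which may have no solution~\cite{KJ11}. The observability criterion is nevertheless still the standard one~\cite{survey26}. It leaves the underlying design question unanswered: \emph{on which directed networks can this estimator be made to work?}

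The known general existence theorems change the estimator. Park and Martins~\cite{PM14,PM17} show that detectability from every source component of the network is necessary for any scheme, and sufficient once augmented states are added; see also~\cite{WM18}. Mitra and Sundaram~\cite{MS18} avoid augmentation by using different weights for different parts of the state, and~\cite{Rego17} uses matrix weights. Several communication rounds per time-step are used in~\cite{WLAM24}. Other results bound the instability of $A$ in terms of the network, such as the tracking capacity in~\cite{KJ11} and the spectral conditions in~\cite{Fattore26}, or assume that a nonconvex matrix inequality is feasible~\cite{Zhao26}.

This paper keeps the estimator of~\cite{DK14} unchanged, with constant gains. \emph{First}, we show that the source-component condition is sufficient on every directed network and for every decay rate, provided that the modes to be moved are simple and linked agents have independent sensing (Theorem~\ref{main}). One scalar measurement per agent, revealing two modes, can be enough. \emph{Second}, we express this result on the social digraph, for almost every choice of its weights (Theorem~\ref{struct}). Consider in particular the design proposed in~\cite{DK14} for digraphs of full structural rank: one agent per parent component, exchanging only predictions over a strongly connected network. We prove that it admits constant stabilizing gains for almost every system matrix, whenever the digraph has no isolated node (Corollary~\ref{beta}).

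The idea of the proof is as follows. One agent carries the unstable modes, and news of the modes that it cannot see returns to it after a delay. As in a Smith predictor~\cite{Smith57}, compensating for this delay requires a filter whose order grows with the network. Each of the other agents can form a second-order section out of its own estimate, and we show that these sections can be assembled into the required filter along any ear decomposition. The use of large gains to make pole placement asymptotically linear is borrowed from static output feedback~\cite{Wang94,RSW95}, and assigning a polynomial under a sign pattern is the subject of~\cite{DJOD00}. The theorems in~\cite{Wang94,RSW95} concern generic unstructured systems and do not cover the Kronecker structure here.

Section~\ref{pre} formulates the problem, and Section~\ref{err} derives the characteristic polynomial of the error. Section~\ref{ears} contains the graph-theoretic construction, which Section~\ref{stab} uses to prove the main theorem. Section~\ref{social} treats social digraphs, Section~\ref{ill} gives examples, and Section~\ref{con} concludes.

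\section{Preliminaries and Problem formulation}\label{pre}

\subsection{Social dynamics and agents}
The state $\mb x_k\in\mathbb R^n$ is monitored by $N$ agents:
\begin{equation}
\mb x_{k+1}=A\mb x_k+\mb v_k,\qquad \mb y_k^i=H_i\mb x_k+\mb r_k^i,
\end{equation}
where $A$ is constant and the noises have bounded second moments. The \emph{social digraph} $\mc G_A$ has an edge $j\to i$ when the entry $a_{ij}$ is free; all other entries are zero. ``Almost every $A$'' refers to Lebesgue measure on the free entries. The digraph has \emph{full $S$-rank} if almost every $A$ is invertible or, equivalently, if disjoint cycles cover its nodes. Self-loops count as cycles. A strongly connected component (SCC) with no outgoing edge is a \emph{parent}.

The agents communicate over a digraph $\mc G_W$. The set $\mc D_i$ consists of $i$ and the agents with a link to $i$. A \emph{source component} is an SCC of $\mc G_W$ that receives no link from outside.

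\subsection{Distributed estimator}
Agent $i$ uses the measurements of a set $\mc M_i$ of agents, with $\{i\}\subseteq\mc M_i\subseteq\mc D_i$. With constant gains, the estimator of~\cite{DK14} is
\begin{align}
\wh{\mb x}^i_{k|k-1}&=\sum_{j\in\mc D_i}w_{ij}A\,\wh{\mb x}^j_{k-1|k-1},\\
\wh{\mb x}^i_{k|k}&=\wh{\mb x}^i_{k|k-1}+K^i\sum_{j\in\mc M_i}H_j^\top\big(\mb y_k^j-H_j\wh{\mb x}^i_{k|k-1}\big),
\end{align}
where $W=\{w_{ij}\}$ is row-stochastic. Let $C_i=\sum_{j\in\mc M_i}H_j^\top H_j$, $D_H=\diag(C_i)$ and $K=\diag(K^i)$. The stacked error is driven by the noises and has the transition matrix
\begin{equation}\label{M}
M=(I-KD_H)(W\otimes A).
\end{equation}
Let $\mc R_i$ be the row space of $C_i$, which is spanned by the measurement rows available to agent $i$. For any $h_i\in\mc R_i$ and any column $\mb k_i$, some $K^i$ gives $K^iC_i=\mb k_ih_i$. We then say that agent $i$ uses the row $h_i$ with the gain $\mb k_i$.

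\subsection{Problem formulation}
\begin{defn}
The network \emph{tracks $A$ at rate $\gamma>0$} if the spectral radius satisfies $\rho(M)<\gamma$ for some real block-diagonal $K$ and some stochastic $W$ with $w_{ij}>0$ exactly for $j\in\mc D_i$.
\end{defn}
Rate $\gamma=1$ gives bounded mean-squared error. We determine which networks track $A$ at a given rate, under the following condition.
\begin{defn}\label{indep}
A strongly connected set of agents has \emph{independent sensing} if there are rows $h_i\in\mc R_i$ such that
\begin{equation}\label{IS}
h_iA,\quad h_jA,\quad h_jA^2\qquad\mbox{are linearly independent}
\end{equation}
whenever $i\ne j$ are agents of the set joined by a link in either direction.
\end{defn}
The condition is void for a single agent. For invertible $A$, it says that a neighbor's measurement, the agent's own measurement and the agent's next measurement are independent functions of the state.

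\section{Error dynamics}\label{err}
\begin{lem}\label{red}
\begin{inparaenum}[(a)]
\item A network tracks $A$ at rate $\gamma$ if and only if each of its source components does.
\item A strongly connected network tracks $A$ at rate $\gamma$ if $\rho(M)<\gamma$ for some block-diagonal $K$ and some nonnegative $W$, not necessarily stochastic, that is supported on the links and the diagonal and has a diagonal entry equal to one.
\end{inparaenum}
\end{lem}
\begin{proof}
(a) The matrix $M$ is block-triangular, and the error matrices of the source components are diagonal blocks. This gives necessity. For sufficiency, give every other agent zero gain, and weight one on an in-neighbor that is closer to the source components. The remaining block is then nilpotent. A small perturbation makes all permitted weights positive.

(b) Perturb $W$ so that all permitted entries are positive. Let $\varrho\ge1$ be its Perron root, and let $D$ be the diagonal matrix of its Perron vector. Then $D^{-1}WD/\varrho$ is stochastic. Since $D\otimes I$ commutes with $KD_H$, the new error matrix is similar to $M/\varrho$.
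\end{proof}

We next expand the characteristic polynomial over walks. Fix rows $h_i$, an agent $r$ and a column $\mb k^0$. Let $r$ use the gain $\mb k^0+\mb k_r$, and let each $j\neq r$ use $\mb k_j$. Put
\[
B=(I-\mb k^0h_r)A,\qquad A_r=B,\qquad A_j=A\quad(j\ne r),
\]
and let $M_0$ be the error matrix when all $\mb k_j$, including $\mb k_r$, are zero.

\begin{lem}\label{walks}
As formal power series in $s$, $\det(I-sM)=\det(I-sM_0)\det(I+F)$, where
\begin{equation}\label{F}
F_{ij}=\sum_{t\ge1}\ \sum_{j=j_0,\,j_1,\ldots,\,j_t=i}s^t\,w_{j_tj_{t-1}}\cdots w_{j_1j_0}\ h_iA\,A_{j_{t-1}}\cdots A_{j_1}\mb k_j .
\end{equation}
\end{lem}
\begin{proof}
We have $M=M_0-\diag(\mb k_j)\diag(h_j)(W\otimes A)$. The identity $\det(I+XY)=\det(I+YX)$ gives the claim with $F=s\diag(h_j)(W\otimes A)(I-sM_0)^{-1}\diag(\mb k_j)$. Expand the inverse, noting that block $(i,j)$ of $M_0$ is $w_{ij}A_i$.
\end{proof}
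Limits of power series are taken coefficientwise. Each coefficient in~\eqref{F} is a finite sum.

\section{Assigning a polynomial: A graph-theoretic approach}\label{ears}

\subsection{Ears and the anchor}
{\bf Ear}: An ear of a subgraph is a path that starts and ends in the subgraph, possibly at the same node, and has at least one inner node. All its inner nodes are new. See~\cite{BJG09} for ear decompositions.

\begin{lem}\label{anchor}
A strongly connected digraph with at least two nodes has a spanning subgraph $\mc S$, built from a cycle of length at least two by adding ears, such that some node $r$ of the cycle is not an end of any ear.
\end{lem}
\begin{proof}
Any nonempty subgraph that misses a node has an ear: follow an edge leaving its node set, and then a shortest path back. Starting from one node, add ears until all nodes are covered. The result is strongly connected, and in it an inner node $r$ of the last ear has just one incoming and one outgoing edge. Repeat the construction inside this graph, starting from a cycle through $r$. The cycle uses both edges at $r$.
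\end{proof}

{\bf Anchor and reduced graph}: We call $r$ the anchor and write $a\to r\to b$ for its two edges in $\mc S$. The reduced graph $\Gamma$ is obtained by deleting $r$ and, if $b\ne a$, inserting a \emph{long} edge $a\to b$. Thus $\Gamma$ is built from the single node $a$ by adding ears, and only the first edge of the first ear can be long. Two edges leaving the same node belong to different ears.

\subsection{Polynomial matrices on the reduced graph}
Let $\Gamma$ be any graph built in this way, with $m$ nodes and a prescribed sign on every edge.

{\bf Admissible matrix}: An $m\times m$ polynomial matrix $L(s)$ is admissible if its diagonal entries are monic real quadratics, $L_{ij}=-E_{ij}s$ for each ordinary edge $j\to i$, $L_{ij}=-E_{ij}s^2$ for the long edge, and all other entries vanish. Each $E_{ij}$ is a nonzero real number of the prescribed sign.

For sequences of rational functions, $f\sim g$ means that $f/g\to1$ uniformly on $|s|=1$. The next lemma assigns the determinant of $L$ while making its adjugate nearly of rank one, with exponents that do not depend on the assigned polynomial.

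\begin{lem}\label{key}
There are integers $\xi_i,\eta_j$, with $0\le\xi_a+\eta_j\le m-1$ for all $j$, such that the following holds. For every monic real polynomial $p$ of degree $2m$ with $p(0)\ne0$, there is a sequence of admissible matrices $L$, together with nonzero reals $v_i,u_j$, for which:
\begin{enumerate}[(i)]
\item $\det L\to p$;
\item $(\adj L)_{ij}\sim v_iu_j\,s^{\xi_i+\eta_j}$ for all $i,j$;
\item the number $G_{ij}=|u_iE_{ij}v_j|$ of each edge $j\to i$ tends to infinity, and $G_{i'j'}/G_{ij}\to0$ if $j'\to i'$ lies in a later ear than $j\to i$.
\end{enumerate}
The signs of $v_i,u_j$ depend neither on $p$ nor on the position in the sequence.
\end{lem}

\begin{proof}
We use induction on the number of ears. For the single node $a$, take $L=p$, $u_a=v_a=1$ and $\xi_a=\eta_a=0$.

Suppose the lemma holds for a graph with $m$ nodes. Add an ear $c\to1\to\cdots\to\ell\to d$, and let $p$ have degree $2m'$, where $m'=m+\ell$. Set $\iota=1$ if the first edge of the ear is long, in which case $m=1$, and $\iota=0$ otherwise. Denote the new edge coefficients by $E_0,\ldots,E_\ell$ and the new diagonal entries by $p_1,\ldots,p_\ell$, with products $\Pi$ and $P$. The sign $\sigma$ of $\Pi v_cu_d$ is fixed in advance. The entries of the old adjugate have degree at most $2m-2$, so (ii) gives $0\le\xi_c+\eta_d\le2m-2$. Put
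\[
\mu=\xi_c+\eta_d+\ell+1+\iota .
\]

\emph{Step 1: Distributing the roots.} Let $\tau_t=0$ for odd $t$ and $\tau_t=2$ for even $t$, except that $\tau_\ell=1$ when $\iota=1$ and $\ell$ is odd. The sum $\tau=\tau_1+\cdots+\tau_\ell$ equals $\ell$ if $\iota=1$, and is $\ell$ or $\ell-1$ otherwise. Hence
\begin{equation}\label{tau}
\tau\le\ell,\qquad \sum_{t'<t}\tau_{t'}\le t-1,\qquad 1\le\mu-\tau\le2m,
\end{equation}
and in particular $0<\mu<2m'$.

As $R\to\infty$, the monic polynomial $p+\sigma Rs^\mu$ has $\mu$ \emph{small} roots, which tend to zero. Its other roots are \emph{large}: divided by $R^{1/(2m'-\mu)}$, they tend to the distinct roots of $s^{2m'-\mu}=-\sigma$. Each group is closed under conjugation. It therefore splits into pairs with real quadratic factors, with one real root left over if its size is odd. We can thus factor
\begin{equation}\label{factor}
p+\sigma Rs^\mu=\wt p\;p_1\cdots p_\ell
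\end{equation}
into monic real polynomials, where $p_t$ has $\tau_t$ small and $2-\tau_t$ large roots. There are enough roots of each kind by the last inequality in~\eqref{tau}. In the exceptional case, both groups have odd size, and $p_\ell$ takes the two leftover real roots. The factor $\wt p$ has degree $2m$, and $\wt p(0)\ne0$.

As $R\to\infty$,
\begin{equation}\label{theta}
p_t\sim\theta_ts^{\tau_t},
\end{equation}
where $\theta_t$ is the product of the negatives of the large roots of $p_t$, or $1$ if there are none. We distribute the large roots according to a fixed distribution of their rescaled limits. For large $R$, the sign of $\theta_t$ is then independent of $p$ and $R$, and $|\theta_t|\ge1$.

\emph{Step 2: The limit for fixed $R$.} Fix $R$ so large that~\eqref{factor} has no root on $|s|=1$. Let $L$ run through the sequence that the induction hypothesis provides for $\wt p$, and write $J=\adj L$. Choose the new edge coefficients, with their prescribed signs, so that $\Pi v_cu_d=\sigma R$. With $\mb e_j$ denoting unit vectors, the enlarged matrix is
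\[
L'=\begin{bmatrix}L&-E_\ell s\,\mb e_d\mb e_\ell^\top\\ -E_0s^{1+\iota}\mb e_1\mb e_c^\top&T\end{bmatrix}.
\]
Here $T$ is lower bidiagonal, and $(T^{-1})_{tt'}=E_{t'}\cdots E_{t-1}s^{t-t'}/(p_{t'}\cdots p_t)$ for $t\ge t'$. The Schur complement of $T$ is $S=L-\phi\,\mb e_d\mb e_c^\top$, with $\phi=\Pi s^{\ell+1+\iota}/P$. Therefore
\[
\det L'=P\det L-\Pi s^{\ell+1+\iota}J_{cd}\ \longrightarrow\ P\wt p-\sigma Rs^\mu=p .
\]
The Sherman--Morrison formula gives
\[
\frac{(\adj S)_{ij}}{J_{ij}}=1-\frac{\phi J_{cd}}{\det L}\left(1-\frac{J_{id}J_{cj}}{J_{ij}J_{cd}}\right).
\]
On the unit circle, $\phi J_{cd}/\det L$ tends to the bounded function $\sigma Rs^\mu/(P\wt p)$, and the bracket tends to zero by (ii). Hence $(\adj S)_{ij}\sim J_{ij}$.

For old nodes put $V_i=v_is^{\xi_i}$ and $U_j=u_js^{\eta_j}$. For the new nodes put
\begin{equation}\label{UV}
V_t=V_c\,\frac{E_0\cdots E_{t-1}\,s^{t+\iota}}{p_1\cdots p_t},\qquad
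U_t=U_d\,\frac{E_t\cdots E_\ell\,s^{\ell-t+1}}{p_t\cdots p_\ell}.
\end{equation}
With $X=E_0s^{1+\iota}T^{-1}\mb e_1\mb e_c^\top$ and $Y=E_\ell s\,\mb e_d\mb e_\ell^\top T^{-1}$, block inversion yields
\[
\adj L'=P\begin{bmatrix}I\\X\end{bmatrix}(\adj S)\begin{bmatrix}I&Y\end{bmatrix}+\det L'\begin{bmatrix}0&0\\0&T^{-1}\end{bmatrix}.
\]
Entry $(i,j)$ of the first term is $\sim PV_iU_j$. The second term affects only new nodes $t\ge t'$, for which~\eqref{UV} gives $PV_tU_{t'}=\sigma Rs^\mu(T^{-1})_{tt'}$. Thus every ratio $(\adj L')_{ij}/(PV_iU_j)$ tends either to $1$ or to $1+p/(\sigma Rs^\mu)$.

\emph{Step 3: Letting $R$ grow.} For each large integer $R$, pick a term of the sequence in Step~2 so late that all the convergence errors there, and all the old ratios in (iii), are at most $1/R$, and every old $G_{ij}$ exceeds $R^2$. The resulting sequence satisfies (i), and $(\adj L')_{ij}\sim PV_iU_j$.

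Define the monomials $v_i's^{\xi_i'}$ and $u_j's^{\eta_j'}$ by replacing each $p_t$ with $\theta_ts^{\tau_t}$ in $PV_i$ and in $U_j$, respectively. Then (ii) follows from~\eqref{theta}, and the signs and exponents do not depend on $p$. Every new edge has $G'_{ij}=|\Pi v_cu_d|=R$. Every old $G_{ij}$ is multiplied by the common factor $|\theta_1\cdots\theta_\ell|\ge1$. This proves (iii).

Finally, for an old node $j$ and a new node $t$,
\[
\xi_a'+\eta_j'=\xi_a+\eta_j+\tau,\qquad
\xi_a'+\eta_t'=\xi_a+\eta_d+\ell-t+1+\sum_{t'<t}\tau_{t'} .
\]
By~\eqref{tau}, both lie between $0$ and $m-1+\ell=m'-1$.
\end{proof}

\section{Recovering stability with constant gains}\label{stab}
\begin{theorem}\label{main}
Let $\mc G_W$ be any directed network and let $\gamma>0$. Assume that the eigenvalues of $A$ of modulus at least $\gamma$ are simple, and that every source component has independent sensing. Then the network tracks $A$ at rate $\gamma$ if and only if, for every eigenvector $\mb x$ whose eigenvalue has modulus at least $\gamma$, every source component contains an agent $i$ with $H_i\mb x\ne0$.
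\end{theorem}

If a source component does not see $\mb x$, then $\mb 1\otimes\mb x$ is an eigenvector of its error matrix, with the same eigenvalue. This proves necessity. For sufficiency, Lemma~\ref{red}(a) lets us assume that the network is strongly connected. For $N=1$, the claim is ordinary pole placement for the pair $(A,C_1A)$. The rest of this section treats $N=m+1\ge2$.

\subsection{The gain of the anchor}
For each eigenvalue with $|\lambda|\ge\gamma$, fix an eigenvector $\mb x_\lambda$, with $\mb x_{\bar\lambda}=\bar{\mb x}_\lambda$. Condition~\eqref{IS} survives small changes of the rows $h_i\in\mc R_i$. We may therefore assume that every set
\[
\mc O_\lambda=\{i:h_i\mb x_\lambda\ne0\}
\]
is nonempty. Take $\mc S$, $r$, $a$, $b$ and $\Gamma$ from Section~\ref{ears}. The modes hidden from the anchor are
\[
\Lambda=\{\lambda:|\lambda|\ge\gamma,\ r\notin\mc O_\lambda\},\qquad \chi(s)=\prod_{\lambda\in\Lambda}(1-\lambda s).
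\]
For $\lambda\in\Lambda$ and any $\mb k^0$, we have $B\mb x_\lambda=\lambda\mb x_\lambda$. For each $j\ne r$ we need a real column $\mb z_j$ with
\begin{equation}\label{z}
h_jA\mb z_j=0,\qquad h_jA^2\mb z_j=1,\qquad h_iA\mb z_j\ne0\ \mbox{ for each edge $j\to i$ of $\mc S$}.
\end{equation}
By~\eqref{IS}, almost every vector in $\ker h_jA$ can be scaled to satisfy~\eqref{z}. The vector $\mb z_a$ needs more care, because the anchor has to pass it on.

\begin{lem}\label{root}
There are $\mb k^0$ and $\mb z_a$ such that $\mb z_a$ satisfies~\eqref{z} and:
\begin{enumerate}[(a)]
\item $\det(I-sB)=\chi(s)\chi_0(s)$, where the polynomial $\chi_0$ has no root in $|s|\le1/\gamma$;
\item $B^2\mb z_a=0$ and $h_bAB\mb z_a\ne0$;
\item the polynomial $\nu(s)=s\,h_rA(I+sB)\mb z_a$ satisfies $\nu(1/\lambda)\ne0$ for all $\lambda\in\Lambda$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $g=h_rA$ and $f=h_aA$. For $\mb z$ in the affine space $\mc Z=\{g\mb z=0,\ gA\mb z=1\}$, take $\mb k^0=A^2\mb z$. Then $B\mb z=A\mb z$ and $BA\mb z=0$, and the matrix determinant lemma gives
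\[
\det(I-sB)=\det(I-sA)\sum_{t\ge0}s^t\,gA^{t+1}\mb z .
\]
Let $\psi$ be the monic polynomial of least degree with $g\psi(A)=0$. Its degree $d$ is at least two by~\eqref{IS}. Put $\wt\psi(s)=s^d\psi(1/s)$. Since $g,\ldots,gA^{d-1}$ are independent, the series $\sum_{t\geq0} s^tgA^t\mb z$, for $\mb z\in\mathbb R^n$, runs through all fractions with denominator $\wt\psi$ and numerator of degree less than $d$. The numerator $s$ gives a point $\mb z^*\in\mc Z$ at which $\det(I-sB)=\det(I-sA)/\wt\psi(s)$.

Every eigenvalue with $|\lambda|\ge\gamma$ outside $\Lambda$ is a root of $\psi$, because $g\mb x_\lambda\neq0$. Being simple, it is removed from the spectrum. The eigenvalues in $\Lambda$ remain eigenvalues of $B$ for every $\mb z$. Hence (a) holds at $\mb z^*$, and on a neighborhood of $\mb z^*$ in $\mc Z$.

Now set $\wh{\mb z}=(fA\mb z)\mb z-(f\mb z)A\mb z$. Then $f\wh{\mb z}=0$, $B\wh{\mb z}=(fA\mb z)A\mb z$ and $B^2\wh{\mb z}=0$. We claim that, if a row $f'$ is not a multiple of $f$, the quadratic form
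\[
f'\wh{\mb z}=(fA\mb z)(f'\mb z)-(f\mb z)(f'A\mb z)
\]
does not vanish identically on $\ker g$. By~\eqref{IS}, $f$ and $fA$ are independent linear forms on $\ker g$. Vanishing would therefore force $f'=cf$ and $f'A=cfA$ on $\ker g$, for some constant $c$. Then $f'-cf$ would be a nonzero multiple of $g$, and $gA$ would be a multiple of $g$, contrary to~\eqref{IS}. We apply the claim to $f'=fA$, and to $f'=h_iA$ for each edge $a\to i$.

On $\mc Z$ we also have
\[
h_bAB\wh{\mb z}=(fA\mb z)(h_bA^2\mb z),\qquad g(I+\lambda^{-1}B)\wh{\mb z}=\lambda^{-1}(fA-\lambda f)\mb z .
\]
By~\eqref{IS}, neither right-hand side vanishes identically on $\ker g$. A homogeneous form that is nonzero on $\ker g$ is nonzero almost everywhere on the affine hyperplane $\mc Z$. Choose $\mb z\in\mc Z$ near $\mb z^*$ at which all these finitely many forms are nonzero, and take $\mb z_a=\wh{\mb z}/(fA\wh{\mb z})$.
\end{proof}

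\subsection{Weights and gains of the network}
\begin{proof}[Proof of sufficiency in Theorem~\ref{main}]
Give each ordinary edge $j\to i$ of $\Gamma$ the sign of $-h_iA\mb z_j$, and give the long edge the sign of $-h_bAB\mb z_a$. Let $L$ be admissible, with diagonal entries $p_j$ and $\det L(0)=\prod_jp_j(0)\ne0$.

\emph{Step 1: Realizing $L$.} Define positive constants on the edges of $\mc S$ as follows. On the ordinary edges of $\Gamma$, let $\bar w_{ij}=-E_{ij}/(h_iA\mb z_j)$. Let $\bar w_{br}=1$. Let $\bar w_{ra}=-E_{ba}/(h_bAB\mb z_a)$ if $b\ne a$, and $\bar w_{ra}=1$ otherwise. All other $\bar w_{ij}$ are zero.

Number the agents other than $r$ by $1,\ldots,m$, and put $\epsilon_j=\epsilon^{2^j}$ for small $\epsilon>0$. The nonzero weights are
\[
w_{rr}=1,\qquad w_{br}=\begin{cases}1,&b\ne a,\\ \epsilon,&b=a,\end{cases}\qquad
w_{jj}=\epsilon_j,\qquad w_{ij}=\bar w_{ij}\epsilon_j^2\quad(j\ne r,\ i\ne j).
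\]
For $j\ne r$, the gain is
\[
\mb k_j=\frac{\epsilon_j^{-2}\mb z_j+\epsilon_j^{-1}p_j'(0)A\mb z_j}{p_j(0)} .
\]

Let $\epsilon\to0$ in column $j\ne r$ of~\eqref{F}. A walk from $j$ collects $\epsilon_j$ for each loop at $j$ and $\epsilon_j^2$ on leaving $j$, while $\mb k_j=O(\epsilon_j^{-2})$. Every step carries a positive power of $\epsilon$, except the loop at $r$ and, if $b\ne a$, the edge $r\to b$. Only three kinds of walks survive: one or two loops at $j$; a single edge; and the edge $a\to r$ followed by loops at $r$ and, if $b\neq a$, possibly by $r\to b$. The only term that could diverge comes from a single loop, and it vanishes because $h_jA\mb z_j=0$. Using~\eqref{z} and $B^2\mb z_a=0$, we obtain
\begin{equation}\label{cols}
(I+F)_{ij}\to\frac{L_{ij}}{p_j(0)}\quad(i,j\ne r),\qquad
F_{ra}\to\frac{\bar w_{ra}\,\nu(s)}{p_a(0)},\qquad F_{rj}\to0\quad(j\ne a,r).
\end{equation}
Moreover, only block column $r$ of $M_0$ survives, so $\det(I-sM_0)\to\det(I-sB)=\chi\chi_0$.

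\emph{Step 2: The hidden modes.} Call the exponent of $\epsilon$ in the weight of a walk its \emph{cost}. For $\lambda\in\Lambda$, let $\omega_\lambda$ be the least cost of a walk from $r$ to $\mc O_\lambda$. A cheapest walk consists of loops at $r$ followed by a path.

The costs of leaving the agents $1,\ldots,m$ are distinct powers of two, so all cheapest paths have the same set of inner nodes. They also visit these nodes in the same order. Otherwise, at the first difference, an edge of one path would skip part of the other and produce a cheaper path. The cheapest paths therefore differ only in their last edge. Let $d_\lambda\le m$ be their length and $j_\lambda$ their next-to-last node. Let $\pi_\lambda>0$ be the product of the constants $\bar w$ along their common part, from $r$ to $j_\lambda$. Take
\[
\mb k_r=\sum_{\lambda\in\Lambda}\kappa_\lambda\,\epsilon^{-\omega_\lambda}\mb x_\lambda,\qquad\kappa_{\bar\lambda}=\bar\kappa_\lambda,
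\]
which is real. Since $A\mb x_\lambda=B\mb x_\lambda=\lambda\mb x_\lambda$, formula~\eqref{F} gives $F_{rr}=0$ and
\[
F_{ir}\to\sum_{\lambda\in\Lambda}\kappa_\lambda\pi_\lambda\,\bar w_{ij_\lambda}\,(h_i\mb x_\lambda)\,\frac{(\lambda s)^{d_\lambda}}{1-\lambda s}.
\]
Together with~\eqref{cols}, expansion along row and column $r$ yields
\begin{equation}\label{lim}
\lim_{\epsilon\to0}\det(I+F)=\frac1{\det L(0)}\left[\det L-\bar w_{ra}\,\nu(s)\sum_{\lambda\in\Lambda}\kappa_\lambda\pi_\lambda\frac{(\lambda s)^{d_\lambda}}{1-\lambda s}\,Q_\lambda(s)\right],
\end{equation}
where $Q_\lambda=\sum_{i\in\mc O_\lambda}(\adj L)_{ai}\,\bar w_{ij_\lambda}\,h_i\mb x_\lambda$.

\emph{Step 3: Applying Lemma~\ref{key}.} Let $L$ run through the sequence for a polynomial $p$, to be chosen below. If $j_\lambda=r$, then $Q_\lambda$ has a single nonzero term, with index $i_\lambda=b$. Otherwise, the edges from $j_\lambda$ into $\mc O_\lambda$ lie in different ears of $\Gamma$; let $j_\lambda\to i_\lambda$ be the earliest. Since $|u_i\bar w_{ij}v_j|=G_{ij}/|h_iA\mb z_j|$, parts (ii) and (iii) of the lemma show that its term dominates. In both cases,
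\[
Q_\lambda\sim v_au_{i_\lambda}\bar w_{i_\lambda j_\lambda}(h_{i_\lambda}\mb x_\lambda)\,s^{\xi_a+\eta_{i_\lambda}},
\]
and the constant is nonzero. The integers
\[
n_\lambda=d_\lambda+\xi_a+\eta_{i_\lambda}\le2m-1
\]
do not depend on $p$. Given any numbers $\zeta_\lambda$ with $\zeta_{\bar\lambda}=\bar\zeta_\lambda$, we can therefore choose $\kappa_\lambda$ along the sequence so that~\eqref{lim} tends to
\begin{equation}\label{final}
\frac{p(s)}{p(0)}+\sum_{\lambda\in\Lambda}\zeta_\lambda\frac{\nu(s)\,s^{n_\lambda}}{1-\lambda s}.
\end{equation}

\emph{Step 4: Choosing $p$.} The poles of $1/\chi$ are simple, and $\nu$ does not vanish at them. Hence there are conjugate-symmetric $\zeta_\lambda$ for which
\[
q(s)=\frac1{\chi(s)}-\sum_{\lambda\in\Lambda}\zeta_\lambda\frac{\nu(s)\,s^{n_\lambda}}{1-\lambda s}
\]
is a real polynomial. We have $q(0)=1$. Also $\deg q\le2m$, because $\deg\nu\le2$ and $n_\lambda\le2m-1$. For small $\delta>0$, the polynomial $q+\delta s^{2m}$ has degree exactly $2m$; let $p$ be its monic multiple. Then~\eqref{final} equals $1/\chi+\delta s^{2m}$.

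By Lemma~\ref{walks}, $\det(I-sM)$ can be brought arbitrarily close to $\chi_0\,(1+\delta s^{2m}\chi)$. It can thus be brought arbitrarily close to $\chi_0$, by choosing first $\delta$, then $L$, and then $\epsilon$. The characteristic polynomial of $M$ is then close to the monic polynomial $z^{nN}\chi_0(1/z)$, whose roots lie in $|z|<\gamma$. Hence $\rho(M)<\gamma$. Since $w_{rr}=1$, Lemma~\ref{red}(b) completes the proof.
\end{proof}

\begin{rem}
Unused links can be given arbitrarily small weights. It is therefore enough that the assumptions and the condition of Theorem~\ref{main} hold after some links are deleted. Agents outside the source components need no sensors.
\end{rem}

\section{Conditions on the social digraph}\label{social}
We use a standard fact on structured systems, cf.~\cite{HM79}, and include a short proof. Paths may have length zero.

\begin{lem}\label{generic}
For almost every $A$, the nonzero eigenvalues are simple, and the following holds for each set $\mc Y$ of nodes. Some eigenvector with a nonzero eigenvalue vanishes on $\mc Y$ if and only if some cycle of $\mc G_A$ has no path to $\mc Y$.
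\end{lem}
\begin{proof}
Let $k$ be the largest number of nodes covered by disjoint cycles. The characteristic polynomial is $z^{n-k}$ times a monic polynomial of degree $k$. The constant term and the discriminant of the latter are polynomials in the free entries. They are nonzero when only a largest cycle family is weighted, with eigenvalues of different moduli on different cycles. So almost every $A$ has exactly $k$ nonzero eigenvalues, all simple. The same argument applies to every principal submatrix.

The nodes with no path to $\mc Y$ span an $A$-invariant subspace. If they contain a cycle, this subspace contains the required eigenvector. Conversely, suppose that every cycle has a path to $\mc Y$, and that such an eigenvector $\mb x$ has support $\mc X$. The submatrix $A_{\mc X\mc X}$ has a nonzero eigenvalue, so $\mc X$ contains a cycle. Hence some edge leads from $\mc X$ to a node $i\notin\mc X$, and $A_{i\mc X}\mb x_{\mc X}=0$. Up to scaling, $A_{\mc X\mc X}$ leaves finitely many choices for $\mb x_{\mc X}$, each without zero entries. Each choice imposes a nontrivial linear equation on the free entries of $A_{i\mc X}$, so the exceptional $A$ have measure zero.
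\end{proof}

\begin{theorem}\label{struct}
Let the agents monitor distinct nodes of $\mc G_A$, one each, and assume one of the following:
\begin{enumerate}[(a)]
\item $\mc G_A$ has full $S$-rank, and $\mc M_i=\mc D_i$ for all $i$;
\item $\mc G_A$ has full $S$-rank, and every monitored node has an unmonitored in-neighbor;
\item every monitored node has at least three in-neighbors, each of which has at least two (self-loops count).
\end{enumerate}
Then, for almost every $A$, the directed network $\mc G_W$ tracks $A$ at every rate $\gamma>0$ if and only if, for each source component, every cycle of $\mc G_A$ has a path to a node monitored by that component. Cases (b) and (c) allow $\mc M_i=\{i\}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{generic} and Theorem~\ref{main}, whose necessity part uses no assumption, it remains to check independent sensing. Label each monitored node by its agent. Each instance of~\eqref{IS} says that some minor is nonzero, so we may check the pairs $(i,j)$ separately. For invertible $A$, \eqref{IS} means that $h_i,h_j,h_jA$ are independent.

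(a) In a source component with at most two agents, each agent has all the measurements of the component. Lemma~\ref{red}(b) then applies with $W=I$ and local pole placement. In a larger component, $\dim\mc R_j\ge2$ for all $j$. As the eigenvalues are simple, $h_j$ and $h_jA$ are independent for almost every $h_j\in\mc R_j$. Suppose that $\mc R_i\subseteq\mathrm{span}\{h_j,h_jA\}$ for all such $h_j$. Then equality holds, so $\mc R_j\subseteq\mc R_i$ and $\dim\mc R_i=2$. This forces $\mc D_i=\mc D_j=\{i,j\}$, which contradicts strong connectivity.

(b) Take $h_j=\mb e_j^\top$. The row $h_jA$ has a nonzero entry at an unmonitored node, where $h_i$ and $h_j$ vanish.

(c) Take $h_j=\mb e_j^\top$. Choose an in-neighbor $k\notin\{i,j\}$ of $j$, an in-neighbor $k'\ne k$ of $k$, and an in-neighbor $k''\notin\{k,k'\}$ of $i$. Set $a_{jk}=a_{kk'}=a_{ik''}=1$ and all other entries to zero. The rows in~\eqref{IS} are then distinct unit vectors. Hence they are independent for almost every $A$.
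\end{proof}

Call a node \emph{isolated} if it has no edge to or from another node.
\begin{cor}\label{beta}
Let $\mc G_A$ have full $S$-rank and no isolated node. Place one agent on one node of each parent SCC, and let the agents exchange only predictions. For almost every $A$, the network tracks $A$ at every rate if and only if it is strongly connected.
\end{cor}
\begin{proof}
A monitored node has an in-neighbor other than itself, since it lies in a parent SCC and is not isolated. This in-neighbor lies in the same SCC or in one that is not a parent, so it is unmonitored. Theorem~\ref{struct}(b) applies. Every cycle has a path to some monitored node, and every parent SCC contains a cycle that reaches only its own. The condition therefore says that each source component contains all agents.
\end{proof}

\begin{rem}
Case (c) allows $S$-rank deficient digraphs. For these, distributed observability requires every agent to receive the Type-$\alpha$ measurements of~\cite{DK14} over direct links. Under (c), such links are not needed for tracking at any positive rate.
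\end{rem}

\section{Illustrations}\label{ill}
Consider ten agents on two directed cycles, of lengths $3$ and $8$, that share one agent, the hub.

\subsection{Separate communities}
Let the social digraph consist of ten separate pairs of individuals who influence each other, and let each agent monitor one member of its own pair. An agent then observes two of the twenty modes. By Corollary~\ref{beta}, almost every phenomenon on this digraph, however unstable, can be tracked at every rate.

In the construction, $a$ and $r$ may be taken as the first and second agents after the hub on the short cycle, and $b$ as the hub. The reduced graph has $m=9$ nodes. Its first ear has $\ell=1$ and $\mu=3$, and its second has $\ell=7$ and $\mu=10$. In~\eqref{factor}, four agents of the long cycle take the eight large roots, and the other three take six small roots. The remaining four roots are passed to the first ear.

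Reference~\cite{DK14} considers a collection of monasteries, each strongly connected, of full $S$-rank and monitored by one agent, and finds that a strongly connected agent network is necessary. By Corollary~\ref{beta}, for almost every $A$ it is also sufficient for constant gains to exist.

\subsection{Failure without independent sensing}
Now let the social digraph have ten nodes. Nodes $1$ and $2$ carry self-loops of weights $\lambda_1$ and $\lambda_2$, and there are no other edges. The first agent after the hub monitors node $1$ on the short cycle and node $2$ on the long cycle. The other agents monitor the other nodes, and $\mc M_i=\mc D_i$. Every requirement of Theorem~\ref{struct}(a) holds except full $S$-rank.

\begin{prop}\label{counter}
There is $c_0>0$ such that $\rho(M)\ge c_0t$ for all $t>0$, all $\lambda_1,\lambda_2\in[t,2t]$, all stochastic $W$ on this network and all block-diagonal $K$.
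\end{prop}
\begin{proof}
By scaling, assume $t=1$. Suppose that $\rho(M)\to0$ along a sequence, so that $\det(I-sM)\to1$. The columns of $M$ that belong to the eight edgeless nodes vanish, and we delete these coordinates. The digraph of the remaining matrix has one vertex for each agent and each mode $c\in\{1,2\}$. An edge can change mode $1$ to mode $2$ only if it ends at one of the two agents after the hub on the short cycle. The reverse change occurs only at the corresponding two agents on the long cycle.

This digraph has no cycle of length two, so $\mathrm{tr}\,M^2$ is the sum of the squared diagonal entries. These therefore tend to zero. Every agent has a mode $c$ that it does not measure, with diagonal entry $\lambda_cw_{ii}$, so $w_{ii}\to0$. The products $\omega_1,\omega_2$ of the weights around the short and the long cycle thus satisfy $\omega_1+\omega_2\to1$.

Let $a_c$ and $b_c$ be the products of the entries of $M$ around the short and the long cycle in mode $c$. Then $a_2=\lambda_2^3\omega_1$ and $b_1=\lambda_1^8\omega_2$ are bounded. Expanding over families of disjoint cycles gives
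\[
\det(I-sM)=\prod_{c=1}^2\big(\Delta-a_cs^3\Delta-b_cs^8\Delta\big)+s^{11}f(s)\Delta,\qquad\deg f\le4 .
\]
Each $\Delta$ stands for some product of factors $1-M_{uu}s$, and so tends to $1$. The last term collects the families with a cycle that changes mode. Such a cycle uses both copies of the hub and goes once around each cycle of the network, so it has length at least $11$. It avoids the mode-$2$ copies of the last five agents on the long cycle. These five vertices give the factor $\Delta$, and $15$ vertices remain.

The coefficients of $s^3$ and $s^6$ give $a_1+a_2\to0$ and $a_1a_2\to0$, so $a_1,a_2\to0$. The coefficient of $s^8$ gives $b_1+b_2\to0$. The coefficients of $s^{11},\ldots,s^{15}$ then show that $f$ is bounded, and that of $s^{16}$ gives $b_1b_2\to0$. Hence $b_1\to0$. Thus $\omega_1+\omega_2\to0$, a contradiction.
\end{proof}

The proof is unchanged if the eight edgeless nodes are removed, so that $A$ is invertible and their agents have no sensors of their own. For almost every $W$ on a strongly connected network, no eigenvector of $W$ has a zero entry~\cite[Theorem~5.6]{PM14}. The pair $(W\otimes A,D_H)$ is then observable. Yet for large $t$, no weights and constant local gains stabilize the error.

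\section{Conclusions}\label{con}
When the modes to be moved are simple and sensing is independent, scalar weights and constant local gains suffice on every directed network whose source components observe those modes. For the classes of social digraphs in Theorem~\ref{struct}, this turns network design into a reachability test, valid for almost every system matrix.

These are existence results. The weights are designed together with the gains from the numerical matrix $A$, and the nested limits can produce very large gains and noise amplification. Independent sensing cannot simply be dropped, but it is not necessary in every instance. We leave open the weakest sensing assumption that suffices on all directed networks, and the size of the smallest stabilizing gains.

\end{document}
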